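\documentclass[a4paper, 11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{On the distance from banded to low-rank matrices\\ in the maximum norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An $n \times n$ matrix $X$ can be approximated entrywise, to a fixed accuracy, with rank of order $\|X\|_2^2 \log n$. Experiments with banded matrices have been taken as evidence for this dependence on the spectral norm (Budzinskiy, 2023). We prove that for banded matrices with entries in $[-1,1]$, when the band width $b$ is fixed and $n \to \infty$, the coefficient of $\log n$ is at most \emph{linear} in $\|X\|_2$. For a fixed accuracy $\eps \leq 1/10$ no smaller power is possible, and for large $b$ the worst-case coefficient is of order between $\sqrt{b}/\log b$ and $\sqrt{b}$, where random embeddings give $b$. A second construction works for all sizes and achieves rank $o(b \log(n/b))$ whenever $b$ and $n/b$ both tend to infinity.
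\end{abstract}

\noindent\textbf{Keywords:} low-rank approximation, maximum norm, banded matrices, exterior product

\section{Introduction}

A matrix can be far from all low-rank matrices in the spectral norm $\|\cdot\|_2$ and still be close to one of them entry by entry. To quantify this, we use the maximum norm $\|X\|_{\max} = \max_{i,j} |X(i,j)|$ and set
\begin{equation*}
    d_r(X) = \min \{ \|X - Y\|_{\max} : \rank(Y) \leq r \}, \quad \rank_\eps(X) = \min \{ r : d_r(X) \leq \eps \}.
\end{equation*}
A positive semidefinite $n \times n$ matrix has $\rank_\eps(X) = \mathcal{O}(\eps^{-2} \|X\|_{\max}^2 \log n)$ \cite{alsv}. Udell and Townsend \cite{ut} covered arbitrary matrices at the price of putting $\|X\|_2$ in place of $\|X\|_{\max}$, and Budzinskiy refined their estimate as follows.

\begin{theorem}[{\cite[Theorem~3.4]{bud}}]
\label{theorem:bud}
Let $X \in \R^{m \times n}$ have rank $k$, and let $\mu_{\mathrm{col}}$ and $\mu_{\mathrm{row}}$ be the coherences of its column and row spaces. If $\eps \in (0,1]$ and $r \geq C \eps^{-2} \log(4mn)$ with an absolute constant $C$, then
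\begin{equation*}
    d_r(X) \leq \eps \frac{k}{\sqrt{mn}} \sqrt{\mu_{\mathrm{col}} \mu_{\mathrm{row}}} \cdot \|X\|_2.
\end{equation*}
\end{theorem}

\noindent The right hand side is at most $\eps \|X\|_2$, with equality for nonsingular $X$. For square matrices, the resulting guarantee is
\begin{equation}
\label{eq:quadratic}
    \rank_\eps(X) = \mathcal{O}\big(\eps^{-2} \|X\|_2^2 \log n\big).
\end{equation}

The role of the spectral norm in this bound is tested in \cite[Section~4.5]{bud} on banded matrices. For $1 \leq b \leq n$, we call $X \in \R^{n \times n}$ \textit{$b$-banded} if $X(i,j) = 0$ whenever $|i - j| \geq b$. We write $U_{n,b}$ for the random $b$-banded matrix whose other entries are independent and uniform in $(-1,1)$. For $n = 2000$, the computed approximation errors grow in proportion to $\|U_{n,b}\|_2$, which is of order $\sqrt{b}$. This is the behavior that \eqref{eq:quadratic} predicts.

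Finer guarantees based on random embeddings are quadratic as well. Let $\|P\|_{2,\infty}$ be the largest Euclidean norm of a row of $P$, and let $\gamma_2(X) = \min\{ \|P\|_{2,\infty} \|Q\|_{2,\infty} : X = PQ^T \}$ be the factorization norm. It satisfies $\gamma_2(X) \leq \|X\|_{2,\infty} \leq \|X\|_2$.

\begin{theorem}[{\cite[Lemma~5]{ss}, see also \cite[Theorem~1.3]{bud2}}]
\label{theorem:ss}
For every $X \in \R^{m \times n}$ and $\eps > 0$,
\begin{equation*}
    \rank_\eps(X) \leq \big\lceil 9 \eps^{-2} \gamma_2(X)^2 \log(3mn) \big\rceil.
\end{equation*}
\end{theorem}

Denote by $R_\eps(n,b)$ the largest $\eps$-rank of a $b$-banded $n \times n$ matrix with $\|X\|_{\max} \leq 1$. Such a matrix has $\|X\|_{2,\infty} \leq \sqrt{2b}$, and \cite[Theorem~1.2]{ak} improves the logarithm in Theorem~\ref{theorem:ss} to $\log(4n/b)$. In the other direction, a Hadamard block requires rank of order $b$ by the Eckart--Young theorem, and the identity matrix requires rank of order $\log n$ \cite{alon}. For a fixed $\eps \leq 1/10$, the published bounds known to us thus amount to
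\begin{equation}
\label{eq:known}
    b + \log n \ \lesssim\ R_\eps(n,b) \ \lesssim\ b \log(4n/b).
\end{equation}
They allow the coefficient of $\log n$ to be anywhere between $1$ and $b$. These two extremes correspond to the squares of the maximum and spectral norms of a Hadamard block.

\subsection{Contributions and outline}

We show that neither extreme is correct: up to a logarithm, the coefficient is their geometric mean. There are absolute constants $c, b_0 > 0$ such that for all $b \geq b_0$ and $\eps \in (0, 1/10]$,
\begin{equation}
\label{eq:main}
    c \frac{\sqrt{b}}{\log b} \leq \liminf_{n \to \infty} \frac{R_\eps(n,b)}{\log n} \leq \limsup_{n \to \infty} \frac{R_\eps(n,b)}{\log n} \leq 91 \frac{\sqrt{b}}{\eps^3}.
\end{equation}
Both sides of \eqref{eq:known} are therefore off by a power of $b$ when $n$ is large.

The upper bound is Theorem~\ref{theorem:upper} in Section~\ref{sec:wedge}, where we use exterior products instead of random embeddings. For $b$-banded matrices with $\|X\|_{\max} \leq 1$, it replaces $\eps^{-2}\|X\|_2^2$ in \eqref{eq:quadratic} with $\eps^{-3}\|X\|_2$, at the cost of an additive term that is exponential in $b$ and independent of $n$.

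In Section~\ref{sec:sets}, we trade the exponential term for an arbitrarily small loss in the power of $b$. For fixed $\eps$ and $\delta$, Theorem~\ref{theorem:all_sizes} gives $R_\eps(n,b) = \mathcal{O}(b^{1/2 + \delta} \log n)$ once $\log n$ exceeds a power of $b$ that depends on $\delta$. It also gives $R_\eps(n,b) = o(b \log(n/b))$ whenever $b \to \infty$ and $n/b \to \infty$.

The lower bound is Theorem~\ref{theorem:lower} in Section~\ref{sec:lower}. It holds with high probability for the test matrices $U_{n,b}$ themselves, and also for explicit matrices of spectral norm $\sqrt{b}$. Section~\ref{sec:discussion} lists the gaps that remain.

\section{Upper bound based on exterior products}
\label{sec:wedge}

We first pass from bands to blocks. Suppose that the rows and columns of $X$ carry labels $\alpha(i), \beta(j) \in [N]$, that no label is shared by more than $d$ columns, and that $X(i,j) = 0$ unless $\alpha(i) = \beta(j)$. We then call $X$ an \textit{$(N,d)$-block matrix}. Give distinct positions $a(j) \in [d]$ to the columns with a common label, and collect the entries that row $i$ has in its own block into a vector $\xi_i \in \R^d$, padded with zeros. Then
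\begin{equation}
\label{eq:block}
    X(i,j) = \xi_i(a(j)) \cdot \mathbf{1}_{\alpha(i) = \beta(j)}.
\end{equation}

\begin{lemma}
\label{lemma:split}
The rows of a $b$-banded $n \times n$ matrix can be divided into two groups, each of which forms, up to zero columns, an $(N,4b)$-block matrix with $N \leq n/b$.
\end{lemma}
\begin{proof}
Let $N = \lceil n/(2b) \rceil \leq n/b$ and give label $s \in [N]$ to the rows in $(2b(s-1), 2bs]$. Their non-zero entries lie in the columns from $(2bs - 3b, 2bs + b]$. These intervals have length $4b$ and are disjoint for labels of equal parity. Group the rows by the parity of their labels.
\end{proof}

If the rows or the columns of a matrix are divided into groups, each group can be approximated separately. The $\eps$-rank of the matrix is then at most the sum of the $\eps$-ranks of the groups, so it suffices to treat block matrices.

The obvious way to approximate \eqref{eq:block} is to take nearly orthogonal unit vectors $x_1, \ldots, x_N$ in dimension $\mathcal{O}(\log N)$ and form the inner products of $\xi_i \otimes x_{\alpha(i)}$ and $e_{a(j)} \otimes x_{\beta(j)}$. The tensor product multiplies the dimension by $d$. We replace it with the exterior product, which multiplies the dimension by much less.

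Let $\Lambda^k$ be the $k$th exterior power of $\R^d$. It has an orthonormal basis $\{ e_S \}$ indexed by the $k$-subsets of $[d]$, and $e_a \wedge e_S$ equals $\pm e_{S \cup \{a\}}$ for $a \notin S$ and zero otherwise. For $\xi \in \R^d$, let $\iota_\xi$ be the adjoint of $x \mapsto \xi \wedge x$; it vanishes on $\Lambda^0$. We let both maps act on $\Lambda^k \otimes \R^D$ through the first factor and write $\|\cdot\|$ for Euclidean norms. The canonical anticommutation relation $\iota_\xi(\eta \wedge y) + \eta \wedge \iota_\xi y = (\xi^T \eta) y$ gives
\begin{equation}
\label{eq:car}
    \langle \xi \wedge x, \eta \wedge y \rangle = (\xi^T \eta) \langle x, y \rangle - \langle \iota_\eta x, \iota_\xi y \rangle, \quad x, y \in \Lambda^k \otimes \R^D.
\end{equation}
These operators are a classical source of extremal examples for noncommutative Grothendieck inequalities \cite{hi}. The first term on the right of \eqref{eq:car} is what the tensor product would produce. The next lemma makes the second term small for all $\xi$ and $\eta$ at once.

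\begin{lemma}
\label{lemma:code}
Let $0 \leq k < d$ and $\theta > 0$. Assume that $H = \binom{d}{k} D$ satisfies $H \geq 2\theta^{-2} \log(4N) + 2d^3$. Then there are unit vectors $x_1, \ldots, x_N \in \Lambda^k \otimes \R^D$ such that
\begin{equation*}
    |\langle x_s, x_{s'} \rangle| \leq \theta \ \text{ for } s \neq s', \qquad \|\iota_\xi x_s\|^2 \leq \frac{2k}{d} \|\xi\|^2 \ \text{ for all } s \in [N],\ \xi \in \R^d.
\end{equation*}
\end{lemma}
\begin{proof}
Let $x$ have independent, uniformly random coordinates $x(S,l) = \pm H^{-1/2}$, where $|S| = k$ and $l \in [D]$. We claim that $x$ has the second property with probability at least $1/2$. This is trivial for $k = 0$, so let $k \geq 1$.

We have $\|\iota_\xi x\|^2 = \xi^T \Gamma \xi$ with $\Gamma(a,a') = \langle \iota_{e_a} x, \iota_{e_{a'}} x \rangle$. A fraction $k/d$ of the sets $S$ contain $a$, hence $\Gamma(a,a) = k/d$. For $a \neq a'$, the entry $\Gamma(a,a')$ is the sum of $\pm x(T \cup \{a\}, l)\, x(T \cup \{a'\}, l)$ over $l \in [D]$ and the $(k-1)$-sets $T$ that avoid $a$ and $a'$. There are at most $kH/d$ terms, and they are independent, centered and of modulus $1/H$. Therefore
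\begin{equation*}
    \E \Big\| \Gamma - \frac{k}{d} I_d \Big\|_F^2 \leq \frac{dk}{H} \leq \frac{1}{2} \Big( \frac{k}{d} \Big)^2,
\end{equation*}
and Markov's inequality shows that $\|\Gamma\|_2 \leq 2k/d$ with probability at least $1/2$.

Now choose the vectors one at a time. For each $x_s$ already chosen, Hoeffding's inequality bounds the probability of $|\langle x, x_s \rangle| > \theta$ by $2 e^{-H\theta^2/2} \leq 1/(2N)$. While fewer than $N$ vectors have been chosen, $x$ meets all the requirements with positive probability.
\end{proof}

\begin{lemma}
\label{lemma:mask}
Let $\xi_i, \eta_j \in \R^d$ satisfy $|\xi_i^T \eta_j| \leq 1$ and $\|\xi_i\| \|\eta_j\| \leq \gamma$ for all $i,j$, and let $\alpha(i), \beta(j) \in [N]$. Then for every $\eps \in (0,1)$ the matrix $X(i,j) = \xi_i^T \eta_j \cdot \mathbf{1}_{\alpha(i) = \beta(j)}$ has
\begin{equation*}
    \rank_\eps(X) \leq 32 \gamma \eps^{-3} \log(4N) + 2d^4 + 2^d.
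\end{equation*}
\end{lemma}
\begin{proof}
We may assume that $\gamma > \eps$, since otherwise the $\eps$-rank is zero. Put
\begin{equation*}
    k = \Big\lfloor \frac{\eps d}{4\gamma} \Big\rfloor < d, \quad H_0 = 8\eps^{-2} \log(4N) + 2d^3, \quad D = \Big\lceil H_0 \Big/ \binom{d}{k} \Big\rceil.
\end{equation*}
Take $x_1, \ldots, x_N$ from Lemma~\ref{lemma:code} with $\theta = \eps/2$ and define
\begin{equation*}
    Y(i,j) = \langle \xi_i \wedge x_{\alpha(i)}, \eta_j \wedge x_{\beta(j)} \rangle.
\end{equation*}
By \eqref{eq:car} and the Cauchy--Schwarz inequality,
\begin{align*}
    |X(i,j) - Y(i,j)| &\leq |\xi_i^T \eta_j| \cdot \big| \mathbf{1}_{\alpha(i) = \beta(j)} - \langle x_{\alpha(i)}, x_{\beta(j)} \rangle \big| + \|\iota_{\eta_j} x_{\alpha(i)}\| \cdot \|\iota_{\xi_i} x_{\beta(j)}\| \\
    &\leq \frac{\eps}{2} + \frac{2k}{d} \gamma \leq \eps.
\end{align*}
The matrix $Y$ factors through $\Lambda^{k+1} \otimes \R^D$, so that
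\begin{equation*}
    \rank(Y) \leq \binom{d}{k+1} D \leq \frac{d-k}{k+1} H_0 + 2^d.
\end{equation*}
The ratio $(d-k)/(k+1)$ is at most $4\gamma/\eps$ and also at most $d$. Apply the former bound to the first term of $H_0$ and the latter to the second.
\end{proof}

\begin{theorem}
\label{theorem:upper}
Let $X \in \R^{n \times n}$ be $b$-banded with $\|X\|_{\max} \leq 1$. Then for every $\eps \in (0,1)$,
\begin{equation*}
    \rank_\eps(X) \leq 64 \eps^{-3} \|X\|_{2,\infty} \log(4n/b) + 66 \cdot 16^b.
\end{equation*}
Consequently, every $b$-banded $X \in \R^{n \times n}$ and every $r \geq 16^{b+2}$ satisfy
\begin{equation}
\label{eq:cube}
    d_r(X) \leq 5 \left( \|X\|_{\max}^2 \|X\|_2 \frac{\log(4n/b)}{r} \right)^{1/3}.
\end{equation}
\end{theorem}
\begin{proof}
Write each of the two matrices from Lemma~\ref{lemma:split} in the form \eqref{eq:block}. Apply Lemma~\ref{lemma:mask} with $d = 4b$, $\eta_j = e_{a(j)}$ and $\gamma = \|X\|_{2,\infty}$. Since $b^4 \leq 16^{b-1}$, we have $2d^4 + 2^d \leq 33 \cdot 16^b$, and the first claim follows.

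For \eqref{eq:cube}, scale a non-zero $X$ to $\|X\|_{\max} = 1$ and let $\eps$ be the right hand side. If $\eps \geq 1$, the zero matrix is close enough. Otherwise the first claim gives $\rank_\eps(X) \leq \frac{64}{125} r + \frac{66}{256} r < r$.
\end{proof}

As $\|X\|_{2,\infty} \leq \sqrt{2b}$ and $64\sqrt{2} < 91$, this proves the upper bound in \eqref{eq:main}.

\begin{remark}
A random embedding of dimension $r$ makes an error of variance about $\gamma^2/r$ in each entry, and the union bound over the entries leads to $r \sim \gamma^2 \log n$. In Lemma~\ref{lemma:mask}, the union bound concerns only a term that is free of $\gamma$. The term with $\gamma$ is bounded by the Cauchy--Schwarz inequality, however many entries there are.
\end{remark}

\section{Upper bound based on set systems}
\label{sec:sets}

The term $16^b$ comes from the dimension of the exterior power. The main features of $\Lambda^k$ that we used are combinatorial: adding a point to a $k$-set gives a $(k+1)$-set, the latter are not much more numerous, and few $k$-sets contain a given point. The same pattern underlies the coded caching scheme of Maddah-Ali and Niesen \cite{mn}. There, the exponential size can be avoided \cite{std} with the graphs of Alon, Moitra and Sudakov \cite{ams}, who used error-correcting codes in one of their constructions. We borrow the idea of using a code and build a set system with the parameters we need.

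Given subsets $g_1, \ldots, g_d$ of a finite set $\Omega$ and a family $\cZ$ of subsets of $\Omega$, define
\begin{equation*}
    \cZ_a = \{ z \in \cZ : z \supset g_a \}, \quad \cB_a = \{ z \setminus g_{a'} : a' \neq a,\ z \in \cZ_a \cap \cZ_{a'} \}, \quad a \in [d].
\end{equation*}

\begin{lemma}
\label{lemma:design}
For every $\delta \in (0,1)$ there is a constant $C_\delta$ with the following property. For all $d \in \N$ and $\tau \geq \sqrt{d}$, there are distinct sets $g_1, \ldots, g_d$, a family $\cZ$ and $h \in \N$ such that for all $a \in [d]$
\begin{equation*}
    |\cZ_a| = h, \quad |\cB_a| \leq h/\tau, \quad |\cZ| \leq C_\delta \tau^{1+\delta} h, \quad |\cZ| \leq (2\tau)^{C_\delta}.
\end{equation*}
\end{lemma}
\begin{proof}
We begin with parameters that depend only on $\delta$. Fix $\lambda \in (0,1)$ with $(1-\lambda)(1+\delta) > 1$. Take an integer $w$ so large that $\rho = \frac{1}{2}(w-1)^{1-\lambda}$ satisfies $\rho \geq 2$ and $w \leq \rho^{1+\delta}$. Then take an integer $k \geq 2$ so large that $q = wk$ satisfies $q^\lambda \geq 2\rho^2$.

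Let $\ell$ be the least positive integer with $\rho^\ell \geq \tau$, so that $\rho^\ell \leq \rho\tau$. A word in $[q]^\ell$ agrees in more than $\lambda\ell$ positions with at most $2^\ell q^{(1-\lambda)\ell}$ words. Since $(q^\lambda/2)^\ell \geq \tau^2 \geq d$, we can greedily select $d$ words, any two of which differ in at least $(1-\lambda)\ell$ positions. Let $g_1, \ldots, g_d$ be their graphs in $\Omega = [\ell] \times [q]$, so that each $g_a$ has one point in each of the $\ell$ layers of $\Omega$.

Let $\cZ$ consist of all sets with exactly $k$ points in every layer. Then $|\cZ_a| = h = \binom{q-1}{k-1}^\ell$ and
\begin{equation*}
    |\cZ|/h = w^\ell \leq (\rho\tau)^{1+\delta}, \quad |\cZ| \leq 2^{q\ell} \leq (\rho\tau)^q.
\end{equation*}
A set in $\cB_a$ has $k-1$ points in every layer. The layers in which it contains the point of $g_a$ form a set $S \subset [\ell]$ with $|S| \geq (1-\lambda)\ell$. For a given $S$, the number of possibilities is at most
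\begin{equation*}
    \binom{q-1}{k-2}^{|S|} \binom{q-1}{k-1}^{\ell - |S|} = h \Big( \frac{k-1}{q-k+1} \Big)^{|S|} \leq h (w-1)^{-(1-\lambda)\ell}.
\end{equation*}
Summing over at most $2^\ell$ sets $S$, we get $|\cB_a| \leq h\rho^{-\ell} \leq h/\tau$.
\end{proof}

\begin{lemma}
\label{lemma:poly}
Let $\eps, \delta \in (0,1)$. There are constants $C = C(\eps,\delta)$ and $p = p(\delta) \geq 1$ such that every $(N,d)$-block matrix $X$ with $\|X\|_{\max} \leq 1$ has
\begin{equation*}
    \rank_\eps(X) \leq C \big( d^{(1+\delta)/2} \log(4N) + d^p \big).
\end{equation*}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lemma:design} with $\tau = 2\sqrt{2d}/\eps$ and put
\begin{equation*}
    H_0 = 8\eps^{-2} \log(4dN) + 2\tau d^3, \quad D = \lceil H_0/h \rceil, \quad H = hD.
\end{equation*}
We identify the subsets of $\Omega$ with their indicator vectors in $\mathbb{Z}^\Omega$. Consider functions $x$ that assign a vector $x(y) \in \{ \pm H^{-1/2} \}^D$ to every $y \subset \Omega$. For $a \in [d]$ and $a' \neq a$, define $W_a x \in \R^{\cZ} \otimes \R^D$ and $V_{aa'} x \in \R^{\cB_a} \otimes \R^D$ by
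\begin{align*}
    (W_a x)(z) &= x(z - g_a) && \text{if } z \in \cZ_a, \\
    (V_{aa'} x)(y) &= x(y + g_{a'} - g_a) && \text{if } y + g_{a'} \in \cZ_a \cap \cZ_{a'},
\end{align*}
and set all their other components to zero. Then $\|W_a x\| = 1$, while $V_{aa'} x$ and the restriction $x|_{\cB_a}$ have squared norms at most $|\cB_a|/h \leq 1/\tau$. For any two functions $x$ and $x'$, the substitution $y = z - g_{a'}$ gives the counterpart of \eqref{eq:car}:
\begin{equation}
\label{eq:swap}
    \langle W_{a'} x', W_a x \rangle = \langle x'|_{\cB_a}, V_{aa'} x \rangle, \quad a' \neq a.
\end{equation}

Let the signs in $x$ be independent and uniform. For distinct $a, a', a''$, the inner product $\langle V_{aa'} x, V_{aa''} x \rangle$ is a sum of at most $H/\tau$ terms indexed by $y \in \cB_a$ and $l \in [D]$. Each term is the product of the $l$th coordinates of $x$ at the two different sets $y + g_{a'} - g_a$ and $y + g_{a''} - g_a$. The sum of these two indicator vectors determines $y$. Different terms thus involve different pairs of signs, so they are centered and uncorrelated. It follows that
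\begin{equation*}
    \E \sum_{a, a', a'' \text{ distinct}} \langle V_{aa'} x, V_{aa''} x \rangle^2 \leq \frac{d^3}{\tau H} \leq \frac{1}{2\tau^2}.
\end{equation*}
With probability at least $1/2$, the sum is at most $\tau^{-2}$. In that case, for every $a$, the diagonal and off-diagonal parts of the Gram matrix of $\{ V_{aa'} x \}_{a' \neq a}$ both have spectral norm at most $1/\tau$. Hence
\begin{equation}
\label{eq:good}
    \Big\| \sum_{a' \neq a} \xi(a') V_{aa'} x \Big\|^2 \leq \frac{2}{\tau} \|\xi\|^2 \quad \text{for all } a \in [d],\ \xi \in \R^d.
\end{equation}
For fixed $a$ and $x'$, Hoeffding's inequality bounds the probability of $|\langle W_a x', W_a x \rangle| > \eps/2$ by $2e^{-H\eps^2/8} \leq 1/(2dN)$. As in Lemma~\ref{lemma:code}, we can therefore choose $x_1, \ldots, x_N$ one at a time so that each satisfies \eqref{eq:good} and $|\langle W_a x_s, W_a x_{s'} \rangle| \leq \eps/2$ for all $a$ and all $s \neq s'$.

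In the notation of \eqref{eq:block}, set
\begin{equation*}
    Y(i,j) = \Big\langle \sum_{a' \in [d]} \xi_i(a') W_{a'} x_{\alpha(i)},\ W_{a(j)} x_{\beta(j)} \Big\rangle.
\end{equation*}
The term with $a' = a(j)$ equals $X(i,j)$ if $\alpha(i) = \beta(j)$ and has modulus at most $\eps/2$ otherwise. By \eqref{eq:swap}, \eqref{eq:good} and $\|\xi_i\|^2 \leq d$, the sum of the other terms has modulus at most $\tau^{-1/2} (2d/\tau)^{1/2} = \eps/2$. Thus $\|X - Y\|_{\max} \leq \eps$. Finally,
\begin{equation*}
    \rank(Y) \leq |\cZ| D \leq \frac{|\cZ|}{h} H_0 + |\cZ| \leq C_\delta \tau^{1+\delta} H_0 + (2\tau)^{C_\delta},
\end{equation*}
which has the required form once we substitute $\tau$ and $H_0$.
\end{proof}

\begin{theorem}
\label{theorem:all_sizes}
Let $\eps \in (0,1)$ and $\delta \in (0,1/2)$. There are constants $C = C(\eps,\delta)$ and $\kappa = \kappa(\delta) > 0$ such that for all $1 \leq b \leq n$ and every $b$-banded $X \in \R^{n \times n}$ with $\|X\|_{\max} \leq 1$,
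\begin{equation*}
    \rank_\eps(X) \leq C \big( b^{1/2 + \delta} L + b L^{1-\kappa} \big), \quad L = \log(4n/b).
\end{equation*}
\end{theorem}
\begin{proof}
We use Lemma~\ref{lemma:poly} with $2\delta$ in place of $\delta$. Let $p$ be the exponent that it provides and put $d = \min\{ 4b, \lceil L^{1/p} \rceil \}$. Since $L \geq 1$, we have $d^p \leq 2^p L$. The columns of each matrix from Lemma~\ref{lemma:split} can be divided into $\lceil 4b/d \rceil \leq 8b/d$ groups that form $(N,d)$-block matrices. Adding up their $\eps$-ranks, we obtain
\begin{equation*}
    \rank_\eps(X) \leq \frac{16b}{d} \cdot C' \big( d^{1/2+\delta} L + 2^p L \big) \leq C b\, d^{\delta - 1/2} L,
\end{equation*}
where $C'$ and $C$ depend only on $\eps$ and $\delta$. Either $d \geq b$ or $d \geq L^{1/p}$, so the claim holds with $\kappa = (1/2 - \delta)/p$.
\end{proof}

The first term in Theorem~\ref{theorem:all_sizes} dominates when $L \geq b^p$. For all $n$ and $b$, the ratio of the new bound to the upper bound in \eqref{eq:known} is $\mathcal{O}(b^{\delta - 1/2} + L^{-\kappa})$.

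\section{Lower bound based on regular ellipsoids}
\label{sec:lower}

Suppose that a matrix with many diagonal blocks is approximated by inner products of vectors in a space of small dimension. In a suitable Euclidean structure, the vectors of a typical block are then not far from vectors of other blocks. Subtracting the latter hardly changes the inner products, and what remains is a factorization with short vectors. The Euclidean structure comes from Pisier's theorem on regular $M$-ellipsoids. We write $K^\circ$ for the polar of a convex body $K$.

\begin{theorem}[{\cite{pisier}, \cite[Chapter~7]{pisierbook}}]
\label{theorem:pisier}
There is an absolute constant $C_0$ with the following property. For every $\sigma \in [1,2)$, every origin-symmetric convex body in $\R^r$ has an invertible linear image $K$ such that, for all $t \geq 1$, each of $K$ and $K^\circ$ can be covered by at most
\begin{equation*}
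    \exp\Big( \frac{C_0}{2 - \sigma} \cdot \frac{r}{t^\sigma} \Big)
\end{equation*}
Euclidean balls of radius $t$.
\end{theorem}

\begin{lemma}
\label{lemma:direct}
Let $X = \mathrm{diag}(A_1, \ldots, A_N)$ be block diagonal with $\|X\|_{\max} \leq 1$, and let $\eps \in (0,1)$ and $\gamma \geq 64$. Assume that $\gamma_2(B) > \gamma$ whenever $\|A_s - B\|_{\max} \leq 4\eps$ for some $s \in [N]$. Then
\begin{equation*}
    \rank_\eps(X) \geq \frac{1}{4eC_0} \cdot \frac{\gamma}{\log \gamma} \log(N/2).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\|X - Y\|_{\max} \leq \eps$ and $r = \rank(Y)$. The assumption excludes $Y = 0$. Write $Y(i,j) = u_i^T v_j$ with $u_i, v_j \in \R^r$. The vectors $v_j$ span $\R^r$, so $K = \mathrm{conv}\{ \pm v_j \}$ is a convex body. Since $\|Y\|_{\max} \leq 2$, every $u_i$ lies in $2K^\circ$.

Put $t = \sqrt{\gamma/8} > e$ and $\sigma = 2 - 1/\log t$, so that $t^\sigma = t^2/e$. Replacing $v_j$ with $Tv_j$ and $u_i$ with $(T^{-1})^T u_i$ for an invertible $T$ leaves $Y$ unchanged. By Theorem~\ref{theorem:pisier}, we may therefore assume that $K$ and $K^\circ$ are each covered by at most
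\begin{equation*}
    M = \exp\Big( eC_0 r \frac{\log t}{t^2} \Big)
\end{equation*}
balls of radius $t$. We can then partition the rows into at most $M$ non-empty cells, within which $\|u_i - u_{i'}\| \leq 4t$. Likewise, we can partition the columns into at most $M$ cells, within which $\|v_j - v_{j'}\| \leq 2t$.

Suppose that $N > 2M$. Choose one representative row in every row cell and discard the blocks that contain these rows. Next, in every column cell that still has a column from a remaining block, choose such a column as the representative. Discard the blocks of these columns too. At most $2M$ blocks are discarded, so some block $A_s$ remains.

For a row $i$ and a column $j$ of $A_s$, let $i'$ and $j'$ be the representatives of their cells, and set
\begin{equation*}
    B(i,j) = (u_i - u_{i'})^T (v_j - v_{j'}) = Y(i,j) - Y(i',j) - Y(i,j') + Y(i',j').
\end{equation*}
The first expression shows that $\gamma_2(B) \leq 8t^2 = \gamma$. The block of $i'$, the block of $j'$ and $A_s$ are three different blocks, so $X$ vanishes at $(i',j)$, $(i,j')$ and $(i',j')$. The second expression thus gives $\|A_s - B\|_{\max} \leq 4\eps$, which contradicts the assumption. Hence $N \leq 2M$ and
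\begin{equation*}
    \log(N/2) \leq eC_0 r \frac{\log t}{t^2} \leq 4eC_0 r \frac{\log \gamma}{\gamma}. \qedhere
\end{equation*}
\end{proof}

\begin{theorem}
\label{theorem:lower}
There are absolute constants $c, b_0 > 0$ such that for $b \geq b_0$, $n \geq 256b$ and $\eps \in (0, 1/10]$ the bound
\begin{equation*}
    \rank_\eps(X) \geq c \frac{\sqrt{b}}{\log b} \log(n/b)
\end{equation*}
holds for $X = U_{n,b}$ with probability at least $1 - e^{-n/(32b)}$. It also holds for $X = I_{n/b} \otimes A$ when $b$ divides $n$ and $A$ is a $b \times b$ Hadamard matrix.
\end{theorem}
\begin{proof}
It suffices to consider $\eps = 1/10$. Call $A \in [-1,1]^{b \times b}$ \textit{good} if $\|A\|_F \geq b/2$ and $\|A\|_2 \leq C_1 \sqrt{b}$, where the absolute constant $C_1 \geq 1$ is chosen below. Let $A$ be good and let $B = PQ^T$ satisfy $\|A - B\|_{\max} \leq 2/5$. Then $\|A - B\|_F \leq 2b/5$, and
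\begin{equation*}
    \frac{b^2}{20} \leq \|A\|_F \Big( \|A\|_F - \frac{2b}{5} \Big) \leq \tr(A^T B) \leq \|A\|_2 \|P\|_F \|Q\|_F \leq C_1 b^{3/2} \|P\|_{2,\infty} \|Q\|_{2,\infty}.
\end{equation*}
Hence $\gamma_2(B) > \gamma = \sqrt{b}/(21C_1)$, and $\gamma \geq 64$ if $b_0$ is large enough. The $\eps$-rank does not increase when we pass to a submatrix, and $\log(n/(16b)) \geq \frac{1}{2}\log(n/b)$ for $n \geq 256b$. By Lemma~\ref{lemma:direct}, it is therefore enough to find a block-diagonal submatrix of $X$ with at least $n/(8b)$ blocks, all of them good. Hadamard matrices are good, which settles the second claim.

For $U_{n,b}$, let $N = \lfloor n/(2b) \rfloor \geq n/(4b)$ and keep the rows and columns in the intervals $(2b(s-1), 2bs - b]$, $s \in [N]$. The resulting submatrix is block diagonal, and its $b \times b$ blocks are filled with independent uniform entries. Such a block has $\E\|A\|_F^2 = b^2/3$. By Hoeffding's inequality and the standard bound on the spectral norm of a matrix with independent, centered and bounded entries \cite[Section~2.3]{tao}, it is good with probability at least $3/4$ for suitable $C_1$ and $b_0$. Another application of Hoeffding's inequality shows that at least $N/2$ blocks are good with probability at least $1 - e^{-N/8}$.
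\end{proof}

This completes the proof of \eqref{eq:main}. The second example in Theorem~\ref{theorem:lower} is $b$-banded with $\|X\|_{\max} = 1$ and $\|X\|_2 = \sqrt{b}$. For $\eps \leq 1/10$ and $\omega < 1$, it rules out every bound of the form $\rank_\eps(X) \leq C_\eps \|X\|_2^\omega \log n + C_{\eps,b}$ for banded matrices with $\|X\|_{\max} \leq 1$. The first power in Theorem~\ref{theorem:upper} is thus optimal.

\begin{remark}
The two arguments also apply to copies of an arbitrary matrix $A$ with $\|A\|_{\max} \leq 1$. Let $\eps \in (0,1)$ and $N \to \infty$. By Lemma~\ref{lemma:mask}, the upper limit of $\rank_\eps(I_N \otimes A)/\log N$ is at most $32 \eps^{-3} \gamma_2(A)$. By Lemma~\ref{lemma:direct}, the lower limit is at least a constant times $\gamma/\log\gamma$ if $\gamma \geq 64$ and every matrix within $4\eps$ of $A$ has factorization norm above $\gamma$.
\end{remark}

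\section{Discussion}
\label{sec:discussion}

Two conclusions are drawn in \cite{bud} from the experiments with banded matrices: the maximum norm alone does not control $d_r(X)$, and the spectral norm enters as it does in Theorem~\ref{theorem:bud}. Theorem~\ref{theorem:lower} proves the first in a strong form, since the band width multiplies the logarithm and is not merely added to it. Theorem~\ref{theorem:upper} shows that the second fails for large $n$. When $r$ is a large constant times $\sqrt{b} \log n$ and $n$ is large enough, we have $d_r(U_{n,b}) \leq 1/10$, although $\|U_{n,b}\|_2 \sqrt{\log(n)/r}$ is at least of order $b^{1/4}$ with high probability. The sizes needed for this are far beyond the reach of computation, so there is no conflict with the measurements at $n = 2000$.

Three gaps remain. First, the two sides of \eqref{eq:main} differ by a factor of $\log b$ for fixed $\eps$. It enters through the constant $C_0/(2-\sigma)$ in Theorem~\ref{theorem:pisier}, and we do not know which side is sharp. Second, we make no claim that $\eps^{-3}$ is the right dependence on the accuracy. For $\eps$ below $b^{-1/2}$, Theorem~\ref{theorem:ss} gives a better bound on $R_\eps(n,b)$ than Theorem~\ref{theorem:upper}. Third, the power of $b$ is determined only when $\log n$ exceeds a large power of $b$. For smaller $n$, Theorems~\ref{theorem:all_sizes} and \ref{theorem:lower} leave the order of $R_\eps(n,b)$ open.

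\begin{thebibliography}{99}

\bibitem{alsv} N.~Alon, T.~Lee, A.~Shraibman, S.~Vempala. The approximate rank of a matrix and its algorithmic applications. \textit{Proc. STOC}, 675--684 (2013).

\bibitem{ut} M.~Udell, A.~Townsend. Why are big data matrices approximately low rank? \textit{SIAM J. Math. Data Sci.} \textbf{1}, 144--160 (2019).

\bibitem{bud} S.~Budzinskiy. On the distance to low-rank matrices in the maximum norm. arXiv:2312.12905 (2023).

\bibitem{ss} N.~Srebro, A.~Shraibman. Rank, trace-norm and max-norm. \textit{Proc. COLT}, 545--560 (2005).

\bibitem{bud2} S.~Budzinskiy. When big data actually are low-rank, or entrywise approximation of certain function-generated matrices. arXiv:2407.03250 (2024).

\bibitem{ak} N.~Alon, B.~Klartag. Optimal compression of approximate inner products and dimension reduction. \textit{Proc. FOCS} (2017). arXiv:1610.00239.

\bibitem{alon} N.~Alon. Perturbed identity matrices have high rank: proof and applications. \textit{Combin. Probab. Comput.} \textbf{18}, 3--15 (2009).

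\bibitem{hi} U.~Haagerup, T.~Itoh. Grothendieck type norms for bilinear forms on $C^*$-algebras. \textit{J. Operator Theory} \textbf{34}, 263--283 (1995).

\bibitem{mn} M.~A.~Maddah-Ali, U.~Niesen. Fundamental limits of caching. \textit{IEEE Trans. Inf. Theory} \textbf{60}, 2856--2867 (2014).

\bibitem{std} K.~Shanmugam, A.~M.~Tulino, A.~G.~Dimakis. Coded caching with linear subpacketization is possible using Ruzsa--Szemer\'edi graphs. \textit{Proc. ISIT} (2017).

\bibitem{ams} N.~Alon, A.~Moitra, B.~Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. \textit{J. Eur. Math. Soc.} \textbf{15}, 1575--1596 (2013).

\bibitem{pisier} G.~Pisier. A new approach to several results of V.~Milman. \textit{J. Reine Angew. Math.} \textbf{393}, 115--131 (1989).

\bibitem{pisierbook} G.~Pisier. \textit{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press (1989).

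\bibitem{tao} T.~Tao. \textit{Topics in Random Matrix Theory}. American Mathematical Society (2012).

\end{thebibliography}

\end{document}
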